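# PROBABILISTIC ANALYSIS OF SWEEP AND NEAREST-DEPOT CLUSTERING IN UNIT-DEMAND VEHICLE ROUTEING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two cluster-first heuristics for the unit-demand Euclidean vehicle routeing problem with $n$ independent, identically distributed customers, assuming that every cluster is routed optimally. For uniform customers in a convex region with the depot in its interior, the sweep heuristic is an approximation scheme for all capacities, with probability tending to 1, if and only if the region is a disc centred at the depot. In the unit square it loses a constant factor, for every depot in the square, when the capacity is asymptotic to a large enough multiple of $\sqrt n$. This disproves a conjecture of Nie and Zhou. We also characterize the price of assigning customers to their nearest depots. Over all capacities, fixed sets of depots, and bounded, almost everywhere continuous densities of bounded support, the worst asymptotic ratio is a constant $\rho\in(4/3,2)$. It is the same whether the clusters are routed optimally or by iterated tour partitioning.

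*Keywords:* Vehicle routeing problem; sweep heuristic; multiple depots; probabilistic analysis of algorithms

*Mathematics Subject Classification:* Primary 68W40; Secondary 90B06, 60D05

## 1. Introduction

### 1.1. Cluster-first heuristics for unit-demand vehicle routeing

In the unit-demand Euclidean vehicle routeing problem (VRP), $n$ customers in the plane must be served by closed routes through a depot. No route may serve more than $Q$ customers, and the total length is to be minimized. In the multidepot problem (MDVRP), each route passes through one of several depots.

For independent, identically distributed (i.i.d.) uniform customers, Haimovich and Rinnooy Kan [7] showed that iterated tour partitioning (ITP) is asymptotically optimal when $Q/\sqrt n$ tends to $0$ or $\infty$. Bompadre, Dror, and Orlin [3] bounded its ratio away from 2 for all capacities. They also treated a fixed number of depots, by assigning each customer to its nearest depot and running ITP at each depot (the MDITP heuristic). Mathieu and Zhou [11] lowered the bound to 1.915 and showed that ITP can lose a constant factor when $Q=\sqrt n$. Nie and Zhou [13] lowered the single-depot bound to 1.55.

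These results leave open whether the loss disappears if we keep a geometric clustering and route each cluster optimally. The sweep heuristic [6] forms clusters by polar angle. Nie and Zhou gave a polynomial-time version that forms clusters of $MQ$ customers, for a constant $M$, and routes each within a factor $1+1/M$ of its optimum. For uniform customers in the unit square, any depot, and any capacity, they conjectured that a suitable $M=M(\varepsilon)$ gives ratio $1+\varepsilon$ with probability tending to 1 [13, Conjecture 2]. The corresponding question for several depots is whether the assignment step of [3] is asymptotically free.

We answer both questions.

1. The conjecture is false for every depot in the square. For uniform customers and $Q/\sqrt n\to w$, with $w$ a large enough constant, the sweep heuristic has ratio at least $1+\hat c/w^2$ for every $M=o(\sqrt n)$. The same holds for an interior depot in any convex region other than a disc centred at that depot (Theorem 1).
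2. The conjectured statement is true for uniform customers in a disc centred at the depot (Theorem 2).
3. For suitable fixed depots inside the square and suitable capacities, nearest-depot assignment loses a constant factor on uniform customers (Theorem 3).
4. For bounded, almost everywhere continuous densities of bounded support, the worst asymptotic ratio of nearest-depot assignment with optimal routeing equals that of MDITP. We give a variational formula for it and show that it lies strictly between $4/3$ and $2$. Two depots suffice to approach it (Theorem 4).

To explain these results, consider a stream of vehicles crossing a populated area. They can serve its customers by making detours, and the resulting length per unit area is a convex, nonlinear function $\varphi$ of the density of the stream. It therefore pays to bend routes from busy directions towards quiet ones. Sweeping forbids this. Only in the disc are all directions equally busy.

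The gain from serving customers on the way is the idea behind the mixed tours of [11], and it is related to the elongated zones of Daganzo [4]. The integral in Lemma 6 has the form of Beckmann's continuous transportation model [2]. Lemma 4 combines the blowing-up principle (see [10]) with alternating reflections of the kind used in homogenization. Our patching of curves follows Karp [8].

We do not compute $\hat c$ or the threshold on $w$. Theorem 1 makes no claim for smaller $w$ or for depots outside the region.

Section 2 develops the function $\varphi$. Section 3 treats the sweep heuristic, and Section 4 treats several depots. Section 5 is a summary.

### 1.2. Notation

We write $c(\mathrm{VRP})$ and $c(\mathrm{MDVRP})$ for the optimal costs, and $c(\mathrm{TSP})$ for the length of a shortest tour through the customers and the depot. The radial cost $R$ is $2/Q$ times the sum of the distances from the customers to their nearest depots. The heuristic MDITP is run with optimal tours.

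Each of the following costs is the sum of the optimal costs of a family of clusters.

- For $c(\mathrm{SWEEP}_M)$, order the customers by polar angle and cut the list into groups of $MQ$, the last possibly smaller. The algorithm of [13] costs between $c(\mathrm{SWEEP}_M)$ and $(1+1/M)c(\mathrm{SWEEP}_M)$.
- For $c(\mathrm{SEC}_m)$, divide the plane into $m$ congruent sectors around the depot, starting at angle 0.
- For $c(\mathrm{ND})$, assign each customer to its nearest depot. Thus $c(\mathrm{ND})\le c(\mathrm{MDITP})$.

An event holds with high probability (w.h.p.) if its probability tends to 1. By [1], for i.i.d. customers with a density $f$ of bounded support, $c(\mathrm{TSP})/\sqrt n\to\beta\int\sqrt f$ almost surely, where $\beta\ge0.62$. We also use the following known bounds.

**Lemma 1.**

(a) ([7].) *For one depot, $\max\{R,c(\mathrm{TSP})\}\le c(\mathrm{VRP})\le R+c(\mathrm{TSP})$, and ITP achieves the upper bound.*

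(b) ([5], with (a).) *If $N$ customers lie in an $a\times b$ rectangle and within distance $D$ of the depot, then $c(\mathrm{VRP})\le 2ND/Q+O(\sqrt{Nab}+a+b+D)$.*

(c) ([3, Lemmas 9 and 12].) *With $m$ depots, the optimal cost is at least $R$, and some optimal solution has at most $2n/Q+m$ routes.*

(d) ([13, Theorem 6].) *If the customers and the depot have diameter $D$, then*
$$c(\mathrm{SWEEP}_M)\le\Big(1+\frac1M\Big)\Big(c(\mathrm{TSP})+R+\frac{3\pi D}{2}\Big\lceil\frac{n}{MQ}\Big\rceil\Big).$$

Let $\Omega$ be a region of area 1. In the *Poisson model at scale $s$*, we take a Poisson process of intensity 1 on the plane, and the customers are its points in $s\Omega$. Lengths are multiplied by $s$, so a cost of order $\sqrt n$ becomes a cost of order $s^2$.

After undoing this scaling, $n$ uniform customers can be coupled to lie w.h.p. between the Poisson samples with $s^2=n-n^{2/3}$ and $s^2=n+n^{2/3}$. Optimal costs are monotone and subadditive in the set of customers. When $Q$ is of order $\sqrt n$, any $o(n)$ customers cost $o(\sqrt n)$, by Lemma 1(b). These facts let us pass between the two models.

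## 2. The cost of serving customers in transit

In this section the points form a Poisson process of intensity 1.

**Definition 1.** A *crossing* of $[0,a]\times[0,b]$ is a path from $(0,0)$ to $(0,b)$. It may backtrack or leave the rectangle. A *template* with labels $1,\dots,J$ consists of a rectangle, integers $k_1,\dots,k_J\ge1$, and a measurable rule. Given the points in the rectangle, the rule produces $k_\ell$ crossings with label $\ell$ and assigns every point to a crossing that visits it.

The *length density* of a template is its expected total length divided by $ab$. The *load density* of label $\ell$ is the expected number of points assigned to that label, divided by $ab$. When $J=1$, the *flux* is $k_1/a$.

Copies of a template can be stacked in a column, and their crossings then join end to end. We can increase $k_\ell$ by one by adding a straight crossing. We can decrease it by two at no cost by concatenating three crossings, the middle one reversed.

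**Definition 2.** For $\sigma\ge0$, let $\varphi(\sigma)$ be the infimum of the length densities of one-label templates with flux at least $\sigma$. Let
$$\rho=\sup_{\sigma\ge0}\frac{\beta+\sigma}{\varphi(\sigma)}.\tag{1}$$

**Lemma 2.** *The function $\varphi$ is nondecreasing, convex, and 1-Lipschitz, and $\varphi\ge\beta$. If $Z$ is exponential with mean 1, then, for $\sigma>0$,*
$$\sigma<\varphi(\sigma)\le \mathrm E\sqrt{\sigma^2Z^2+\frac1{6\sigma^2}}\le\sigma+\frac1\sigma.\tag{2}$$
*In particular, $\varphi$ is not affine, and $4/3<\rho<2$.*

*Proof.* Monotonicity and $\varphi(\sigma)\ge\sigma$ are immediate. Place fixed numbers of columns of two templates side by side, and let the height tend to $\infty$. Moving the endpoints to the left corners adds a bounded length. Flux and length density are thus averaged in proportion to width, which proves convexity.

Tile a square of side $S$ by columns of a template. All endpoints lie on two sides of the square, so the crossings can be joined into a tour at an extra cost of $O(S)$. Hence $\varphi\ge\beta$, by [1].

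For the upper bound, take $a=1/\sigma$, let $b\to\infty$, and use one crossing that visits the points in order of height. Vertical steps are distributed as $\sigma Z$. Horizontal steps are independent of them and have second moment $1/(6\sigma^2)$. Jensen's inequality gives the bound. Convexity and the limiting slope 1 then give the Lipschitz property.

Next, consider a template with flux at least $\sigma$ and length density $\lambda$. Let $H$ and $V$ be its expected horizontal and vertical variations per unit area. Then $\lambda^2\ge H^2+V^2$ and $V\ge\sigma$. The map $(x,y)\mapsto(tx,y/t)$ preserves the Poisson law and produces another template. Therefore
$$\beta\le t\sqrt{\lambda^2-\sigma^2}+\lambda/t\qquad\text{for all }t>0,$$
which excludes $\varphi(\sigma)=\sigma$. This proves (2), and no affine function satisfies (2).

The ratio in (1) is continuous, is less than 2, and tends to 1 at infinity. Hence $\rho<2$. For $\sigma=(2/3)^{1/4}<0.904$, (2) gives
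$$\varphi(\sigma)\le\sigma\,\mathrm E\sqrt{Z^2+\tfrac14}\le\sigma\Big(1+\mathrm E\frac1{4Z+2}\Big)<\frac{5\sigma}4,$$
since the last expectation is $0.2307\ldots$. Thus $\rho>\frac45(1+0.62/0.904)>\frac43$. ∎

**Lemma 3.** *Let $\delta>0$ and let $\Sigma\subset(0,\infty)$ be compact. There is a constant $C=C(\delta,\Sigma)$ with the following property. Suppose that $a,b\to\infty$ in any fixed ratio and that $k/a\to\sigma\in\Sigma$. Then, w.h.p.,*

(a) *any $k$ crossings that visit all points of $[0,a]\times[0,b]$ have total length at least $(\varphi(\sigma)-\delta)ab$;*

(b) *these points can be served by $k$ crossings of total length at most $(\varphi(\sigma)+\delta)ab+Ca^2$, each serving at most $Cb$ points.*

*Proof.* The minimum length $F$ in (a) has mean at least $\varphi(k/a)ab$. Inserting a point $z$ increases $F$ by an amount $D_zF$ that lies between 0 and twice the distance from $z$ to the nearest point or left corner. The Poisson Poincaré inequality [9, Theorem 18.7] gives $\operatorname{var}F\le\int\mathrm E(D_zF)^2\,dz=O(ab)$. Chebyshev's inequality proves (a).

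Choose finitely many templates such that, for each $\sigma\in\Sigma$, one of them has flux greater than $\sigma$ and length density at most $\varphi(\sigma)+\delta/2$. Tile the rectangle with that template. By the law of large numbers, the total length is w.h.p. at most $(\varphi(\sigma)+3\delta/4)ab$. Poisson tail bounds show that w.h.p. every column contains $O(b)$ points.

We obtain between $k$ and $O(k)$ paths. Moving their endpoints to the corners costs $O(a^2)$. Add one straight crossing if parity requires it, and concatenate the crossings in $k$ groups of bounded odd size. ∎

The next lemma extracts a template from an arbitrary solution on one typical sample. The curves in that solution need not be straight or evenly spread.

**Lemma 4.** *Fix $0<\varepsilon\le1/10$, $\delta>0$, $\Lambda>0$, and $J$. Let $a,b\to\infty$ in a fixed ratio $b/a\le\varepsilon^2$, and put $B=[0,a]\times[0,b]$. The following holds w.h.p.*

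*Take any finite family of oriented, piecewise smooth curves in $B$, with labels in $\{1,\dots,J\}$, endpoints on $\partial B$, and total length $\lambda\le\Lambda ab$. Suppose that every point in $B$ is assigned to a curve that visits it. Let $n_\ell$ be the number of points assigned to label $\ell$, and let $d_\ell$ be the total signed upward displacement of that label. Then there is a template of width $(1-\varepsilon)a$ with $k_\ell\ge d_\ell/b$ and*
$$\text{length density}\le(1+25\varepsilon)\frac{\lambda}{ab}+\delta,\qquad \text{load density of }\ell\le(1+3\varepsilon)\frac{n_\ell}{ab}+\delta.$$

*Proof. Step 1: normal form.* Let $B^-$ be the concentric rectangle with sides $(1-\varepsilon)a$ and $(1-\varepsilon)b$. By averaging, there is a rectangle $B'$ between $B^-$ and $B$ whose vertical sides are each met at most $2\lambda/(\varepsilon a)$ times and whose horizontal sides are each met at most $2\lambda/(\varepsilon b)$ times.

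Keep the arcs inside $B'$, and let $\lambda'$ be the discarded length. The arcs have $O(a)$ endpoints, of which at most $8\lambda/(\varepsilon a)$ lie on the vertical sides. Extend the latter to the bottom side. This adds length at most $8\varepsilon\lambda$.

Let $f_\ell$ be the net number of arcs of label $\ell$ that go from bottom to top. If it is negative, reverse all arcs of that label, so that $f_\ell\ge0$. Discarding or adding a piece changes the displacement by at most the length of that piece. Hence
$$\sum_\ell(d_\ell-f_\ell b)^+\le\lambda'+8\varepsilon\lambda.\tag{3}$$

Apply the nearest-point projection onto $B^-$, which does not increase lengths. Put a large constant number of equally spaced *portals* on the top and bottom sides of $B^-$, and move each endpoint to the nearest portal on its side. The total length is now at most
$$\lambda-\lambda'+8\varepsilon\lambda+\delta ab/4.\tag{4}$$

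The *type* of this system records the ceiling of (4), the numbers $n_\ell$, and the net outflow of each label at each portal. Since w.h.p. $n_\ell\le2ab$, only polynomially many types in $a$ need be considered.

*Step 2: a type that occurs can almost always be reproduced.* Say that a finite subset of $B^-$ *admits* a type $\tau$ if it can be served by labelled paths between portals that have the recorded outflows and respect the recorded bounds on length and loads. Subsets inherit this property. We ignore types that the empty set does not admit.

Let $\Delta_\tau$ be the least number of Poisson points whose deletion leaves a set that admits $\tau$. Adding or moving a point changes $\Delta_\tau$ by at most 1. Given that there are $N$ points, the bounded differences inequality [12] therefore gives
$$\mathrm P\big(\Delta_\tau\le \mathrm E(\Delta_\tau\mid N)-t\;\big|\;N\big)\le e^{-2t^2/N}.$$
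Moreover, $\mathrm E(\Delta_\tau\mid N)$ is 1-Lipschitz in $N$. Together with Poisson tail bounds, this shows that if $\mathrm E\Delta_\tau>(ab)^{2/3}$, then $\mathrm P(\Delta_\tau=0)$ is exponentially small in $(ab)^{1/3}$.

By a union bound, w.h.p. every type admitted by the sample satisfies $\mathrm E\Delta_\tau\le(ab)^{2/3}$. Fix the type obtained in Step 1.

*Step 3: reflection.* Stack $T$ copies of $B^-$, with $T$ odd, and take a fresh Poisson sample. In each odd copy, serve all but $\Delta_\tau$ points by a system of type $\tau$. In each even copy, turn the points upside down, do the same, turn the result back, and reverse all orientations. At each interface, the outflows cancel exactly for every label and every portal.

We make four additions.

- Carry the net outflows on the lowest and highest sides to the left corners. This costs $O(a^2)$, independently of $T$.
- For each label, add the perimeter of each copy as an oriented cycle. This costs $O(Ta)$.
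- In each copy, add to one label a closed tour through a corner and the deleted points. Its expected length and load are $o(ab)$.
- Add straight crossings to raise $f_\ell$ to $k_\ell=\max\{f_\ell,\lceil d_\ell/b\rceil,1\}$. By (3), this costs at most $\lambda'+8\varepsilon\lambda+Jb$ per copy.

Each label now forms a connected directed multigraph. Its net outflow is $k_\ell$ at the lower left corner, $-k_\ell$ at the upper left corner, and zero elsewhere. By Euler's theorem it decomposes into $k_\ell$ crossings.

For a large constant $T$, the expected length per copy is at most $(1+16\varepsilon)\lambda+(\delta/2+o(1))ab$. The expected load of label $\ell$ per copy is at most $n_\ell+o(ab)$. Dividing by $(1-\varepsilon)^2ab$ gives the result. ∎

## 3. Probabilistic analysis of the sweep heuristic

Let the customers be uniform in a compact convex region $\Omega$ of area 1. The depot is the origin and belongs to $\Omega$. Let $L(\theta)$ be the length of the intersection of $\Omega$ with the ray in direction $\theta$.

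### 3.1. Regions other than the centred disc

We assume the following condition.

**(H)** There is a closed interval $I$ of directions on which $L$ is positive, continuous, and not constant.

This holds for every depot in the closed unit square. It also holds for every interior depot unless $\Omega$ is a disc centred at it.

We will repeatedly *patch* curves in a sector of angle $\gamma<\pi$. Suppose that they have an even number of endpoints on the circular arc of radius $r$. Join these endpoints in consecutive pairs, and add the whole arc twice. At a cost of at most $3\gamma r$, this connects the endpoints and makes all degrees on the arc even.

In particular, a closed curve, or *loop*, can be cut at radius $r$ into an inner and an outer loop at a cost of $6\gamma r$. Two loops that both meet radius $r$ can be joined at a cost of $2\gamma r$.

**Lemma 5.** *Suppose that $N$ loops lie between radii $r_0$ and $r_1$ in a sector of angle $\gamma$. Each touches radius $r_0$ and serves at most $Q$ customers. Together they serve $n'$ customers, whose radii are distinct. Let $u$ be an integer with $1\le u\le Q/3$.*

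*These customers can be served by at most $\lceil n'/(Q-u)\rceil$ loops, each touching radius $r_0$ and serving at most $Q-u$ customers, at an extra cost of*
$$O\big((\gamma N+uN/Q+1)\,r_1\big).$$

*Proof.* From each loop with more than $Q-u$ customers, cut off an outer loop that carries the excess. Join these outer loops, $\lfloor(Q-u)/u\rfloor$ at a time, to new doubled radial segments from $r_0$ to $r_1$. At most $3uN/Q+1$ segments are needed. All loads are now at most $Q-u$.

While two loops have loads below $Q-u$, take the one that reaches less far and transfer its outermost customers to the other. Transfer enough to fill the receiver, or merge the two loops if all the customers fit. The receiver meets the radius of the cut, so this takes at most one cut and one join. Each transfer reduces the number of loops that are not full. After $O(N+1)$ transfers, at most one such loop remains. ∎

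The next lemma shows that an uneven radial stream can be improved by bending it.

**Lemma 6.** *Let $q$ be positive, continuous, and not constant on $I$. There are smooth functions $\zeta$ and $\chi$, compactly supported in $(0,\infty)$ and in the interior of $I$ respectively, and a number $t>0$, with the following properties. Let $\Psi(x,\theta)$ be the point with polar coordinates $(x,\theta+t\zeta(x)\chi(\theta))$. Its Jacobian $W=x(1+t\zeta\chi')$ is positive, and*
$$\int_I\int_0^\infty\Big[W\varphi\Big(\frac{q\,|\partial_x\Psi|}{W}\Big)-x\,\varphi\Big(\frac qx\Big)\Big]dx\,d\theta<0.\tag{5}$$

*Proof.* Put $p(\sigma)=\varphi(\sigma)-\sigma\varphi'(\sigma)$, using right derivatives. Since $\varphi$ is convex and not affine, $p$ is nonincreasing and not constant.

Let $q_1<q_2$ be two values of $q$. Then $p(q_1/x)\ge p(q_2/x)$. The inequality is strict on a set of positive measure, since otherwise $p$ would be both monotone and multiplicatively periodic, and hence constant. We can thus choose $\zeta\ge0$ so that the continuous function
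$$P(\theta)=\int_0^\infty x\,\zeta(x)\,p(q(\theta)/x)\,dx$$
is not constant. Choose $\chi$ with $\int\chi'P<0$.

We have $|\partial_x\Psi|=1+O(t^2)$. Since $\varphi$ is Lipschitz and is differentiable outside a countable set, we may differentiate the integral in (5) at $t=0$. Its value there is 0, and its derivative is $\int\chi'P<0$. ∎

**Proposition 1.** *Assume (H). There are $c_0,w_0>0$ such that, for every $w\ge w_0$, there is an $m\ge3$ for which*
$$c(\mathrm{SEC}_m)\ge c(\mathrm{VRP})+c_0\sqrt n/w^2\qquad\text{w.h.p.}$$
*whenever $Q/\sqrt n\to w$.*

*Proof.* Work in the Poisson model. Put $K=s/w$ and $q=L^2$, so that $K/Q\to w^{-2}$. We must save a fixed multiple of $K^2$.

Take $\Psi$ from Lemma 6, and let $-g$ be the value of the integral in (5). Fix $A>1$ beyond the support of $\zeta$. We choose the remaining parameters in the following order: $x_0<1$ below the support of $\zeta$, then $\delta$, then $w$, then $\gamma=2\pi/m$. Finally, $s\to\infty$. We write $o_\gamma(1)$ for terms that vanish as $\gamma\to0$.

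We modify only the sectors contained in $I$. For small $\gamma$, their union $I'$ contains the support of $\chi$. Their *inner parts*, of radius $AK$, lie in $s\Omega$ when $w$ is large. Divide $[x_0,A]$ into equal intervals of length $h\sim\gamma^{2/3}$. Together with the sectors, and after scaling by $K$, these intervals define finitely many *cells*. Let $q_i$ be the integral of $q$ over sector $i$, and put
$$E=\int_{I'}\int_{x_0}^A x\,\varphi(q/x)\,dx\,d\theta+x_0\int_{I'}q\,d\theta.$$

Sector $i$ contains w.h.p. $(1+o(1))s^2q_i/2$ customers. By Lemma 1(c), it has an optimal solution with $O(\gamma K)$ routes. These routes stay in the sector, by convexity.

*Step 1: the length of the inner parts.* Only a fraction $O(w^{-2})$ of the customers of a sector lie in its inner part. Hence there is a deterministic even integer $k_i=(1-O(w^{-2}))q_iK$ such that w.h.p. at least $k_i/2$ routes leave the inner part of sector $i$.

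These routes supply $k_i$ arcs that cross each cell of the sector from one circular side to the other. The other arcs in the cell have an even number of endpoints on each side. Patch them and splice them into one of the crossing arcs.

The cell starting at radius $xK$ contains a rectangle of width $(1+o_\gamma(1))\gamma xK$ and height $(1+o_\gamma(1))hK$. Moving the endpoints to the corners of this rectangle costs $O(\gamma^2K^2)$, and Lemma 3(a) then applies. There are $O(1/(\gamma h))$ cells, so these adjustments total $O(\gamma/h)K^2$.

Each route that leaves the inner part also has length at least $2x_0K$ inside radius $x_0K$. Summing over the cells and using the Lipschitz property of $\varphi$, we find that w.h.p. the total length in the inner parts is at least
$$K^2\big(E-O(w^{-2})-o_\gamma(1)\big).\tag{6}$$

*Step 2: new inner parts.* We construct $k_i'$ paths from the depot to the arc of radius $AK$ in sector $i$. Here $k_i'$ is even and $k_i'/K\to(1+2\eta)q_i$, where $\eta\le1/4$ is specified below. The paths run straight to radius $x_0K$ and then follow the image of the sector under $K\Psi$. These images cover the same annular region as the original cells. They end on the original arcs, because $\zeta$ vanishes near $A$.

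Since $h^2=o(\gamma)$ and $\gamma=o(h)$, Taylor's formula places the image of a cell inside a rectangle with
$$a=(1+o_\gamma(1))\frac{W}{|\partial_x\Psi|}\gamma K,\qquad b=(1+o_\gamma(1))\,|\partial_x\Psi|\,hK.$$
The limits of $k_i'/a$ lie in a compact subset of $(0,\infty)$ that does not depend on $w$, $\eta$, or small $\gamma$. Apply Lemma 3(b) in every rectangle, and join the crossings of consecutive rectangles. The joins and the terms $Ca^2$ total $O(\gamma/h)K^2$.

Each resulting path serves at most $C'K$ customers, where $C'$ does not depend on $w$, $\eta$, or $\gamma$. We now set $\eta=2C'/w^2$.

Serve the customers inside radius $x_0K$ by separate routes. By Lemma 1(b), this costs at most $C''x_0^2K^2$, for an absolute constant $C''$. The new inner parts therefore cost w.h.p. at most
$$K^2\big(E-g+C''x_0^2+\pi A^2\delta+O(w^{-2})+o_\gamma(1)\big).\tag{7}$$

*Step 3: restoring feasibility.* Patch the part of each original route beyond radius $AK$ into one loop. This costs $O(\gamma K^2)$ in total. Apply Lemma 5 in each sector, with $u=\lceil2C'K\rceil$ and $r_1=O(s)$. Since $u/Q\to\eta$ and $(1-\eta)^{-1}<1+2\eta$, at most $k_i'/2$ loops remain in sector $i$. The total extra length is
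$$O\big((\gamma+w^{-2})Ks\big)+o(K^2)=O(\gamma w+w^{-1})K^2.\tag{8}$$

Pair the new paths in each sector, and attach at most one loop to each pair. This costs a further $O(\gamma K^2)$. Every route now serves at most $Q-u+2C'K\le Q$ customers.

Choose $x_0$ and $\delta$ so that $C''x_0^2+\pi A^2\delta\le g/4$. For all large $w$, and then small $\gamma$, the other errors in (6)–(8) total at most $gK^2/4$. The new solution saves at least $gK^2/2$. ∎

**Theorem 1.** *Assume (H). There are $\hat c,w_0>0$, depending on $\Omega$ and the depot, such that if $Q/\sqrt n\to w\in[w_0,\infty)$ and $M=o(\sqrt n)$, then*
$$\lim_{n\to\infty}\mathrm P\Big(\frac{c(\mathrm{SWEEP}_M)}{c(\mathrm{VRP})}\ge1+\frac{\hat c}{w^2}\Big)=1.$$
*In particular, Conjecture 2 of [13] fails for every depot in the unit square.*

*Proof.* Take $m$ from Proposition 1. At most $m$ sweep groups meet more than one sector, and they contain $o(n)$ customers. Discard their routes and serve these customers sector by sector, at a cost of $o(\sqrt n)$. This gives $c(\mathrm{SEC}_m)\le c(\mathrm{SWEEP}_M)+o(\sqrt n)$. The result follows because $c(\mathrm{VRP})=O(\sqrt n)$, uniformly for $w\ge1$. ∎

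### 3.2. The centred disc

Now let $L$ be constant. We take one good solution of a large instance and extract templates from it, ring by ring. We then stack these templates along the thin sectors of any much larger instance.

**Definition 3.** For $w>0$, consider the Poisson model with capacity $\lceil ws\rceil$. Let $v(w)$ be the infimum of all $y$ such that $\limsup_{s\to\infty}\mathrm P(c(\mathrm{VRP})\le ys^2)>0$.

By Lemma 1, $\beta\le v(w)=O(1+1/w)$. For every $\varepsilon>0$ and $Q\le ws$, the definition gives
$$c(\mathrm{VRP})\ge(v(w)-\varepsilon)s^2\qquad\text{w.h.p.}\tag{9}$$

**Proposition 2.** *Let $w>0$, $0<\varepsilon\le1/10$, and $\kappa=1+\varepsilon^2$. There is a constant $s_0$ such that, for $G=\lceil\kappa s/((1-2\varepsilon)s_0)\rceil$ and $Q\ge ws/(1+\varepsilon)$,*
$$c(\mathrm{SEC}_G)\le(v(w)+O(\varepsilon))s^2\qquad\text{w.h.p.}$$
*in the Poisson model. The implied constant is uniform for $w$ in compact subsets of $(0,\infty)$.*

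*Proof. Step 1: the templates.* Let $J$ be the least integer with $\kappa^{-J}\le\varepsilon$. Put $r_j=L\kappa^{j-J}$ for $0\le j\le J$, and $\delta=\varepsilon/J$. At scale $s_0$, ring $j$ lies between radii $r_{j-1}s_0$ and $r_js_0$. Cut it along the ray of angle 0 and apply the map
$$(r,\theta)\mapsto\Big(r_{j-1}s_0\theta,\ \frac{r^2-(r_{j-1}s_0)^2}{2r_{j-1}s_0}\Big).$$
This map preserves area and stretches curves by a factor of at most $\kappa$. Its image is a rectangle with sides $a_j=2\pi r_{j-1}s_0$ and $b_j\ge(r_j-r_{j-1})s_0$, where $b_j/a_j=(\kappa^2-1)/(4\pi)\le\varepsilon^2$.

Put $Q_0=\lceil ws_0\rceil$. By Definition 3, there are arbitrarily large $s_0$ for which some sample has all of the following properties:

- it has at most $2s_0^2$ customers;
- its optimal cost with capacity $Q_0$ is at most $(v(w)+\varepsilon)s_0^2$;
- the conclusion of Lemma 4 holds in all $J$ rectangles, with a sufficiently large $\Lambda=\Lambda(\varepsilon,w)$.

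Fix such a sample, with $s_0\ge J/\varepsilon$ and $Q_0\le(1+\varepsilon)ws_0$. Fix an optimal solution with $O(s_0)$ routes.

Discard the routes that stay within radius $r_0s_0$. Give a remaining route label $\ell$ if its farthest customer lies in ring $\ell$. Add a doubled radial segment from that customer to radius $r_\ell s_0$, which multiplies the length by at most $\kappa$. Regard the route as two paths oriented from the depot to the new tip.

Let $N_\ell$ be the number of routes with label $\ell$, and let $n_{\ell j}$ be their total load in ring $j$. Let $\lambda_j$ be the total length in ring $j$. Then
$$2r_0s_0\sum_\ell N_\ell+\sum_j\lambda_j\le\kappa(v(w)+\varepsilon)s_0^2,\qquad\sum_jn_{\ell j}\le N_\ell Q_0.\tag{10}$$

In rectangle $j$, each label $\ell\ge j$ has upward displacement $2N_\ell b_j$. Lemma 4 gives a template of width $(1-\varepsilon)a_j$, with labels $j,\dots,J$ and at least $2N_\ell$ crossings of label $\ell$. Change the number of these crossings to exactly $2N_\ell'$, where
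$$N_\ell'=\lceil(1+8\varepsilon)N_\ell+2\delta s_0/w\rceil.$$
This requires at most $\sum_\ell\big(2(N_\ell'-N_\ell)+1\big)=O(\varepsilon s_0)$ additional straight crossings.

*Step 2: one thin sector.* Keep the templates fixed and let $s\to\infty$. In a sector of angle $2\pi/G$, let zone $j$ consist of the points whose projections on its first ray lie in $(r_{j-1}s,r_js]$. For large $s$, this zone has width at most $r_js\tan(2\pi/G)\le(1-\varepsilon)a_j$. We can therefore cover it by a single column of template $j$, of area at most $(s/s_0)a_jb_j+O(1)$.

For label $\ell$, start $2N_\ell'$ paths at the depot. Run them straight to radius $r_0s$, continue them through columns $1,\dots,\ell$, and pair them at their common endpoint. Joining the columns costs $O(1)$ as $s\to\infty$.

At each copy of a template, extend the paths of a given label, in increasing order of current load, by its crossings in decreasing order of load. Then the loads of two such paths never differ by more than the largest number of points in one copy. That number is w.h.p. $o(s)$. By (10), Lemma 4, and the law of large numbers, each route of label $\ell$ has w.h.p. a load of at most
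$$\frac s{s_0}\cdot\frac{(1+3\varepsilon)N_\ell Q_0+\delta s_0^2}{N_\ell'}+o(s)\le\frac{ws}{(1+\varepsilon)^2}+o(s)\le Q.$$

Serve the customers that precede zone 1 separately. By Lemma 1(b), their expected cost is $O(\varepsilon ss_0)$. By (10), the expected total length is at most
$$\frac s{s_0}\Big(2r_0s_0\sum_\ell N_\ell+(1+25\varepsilon)\kappa\sum_j\lambda_j\Big)+O(\varepsilon ss_0)\le(v(w)+O(\varepsilon))ss_0.\tag{11}$$

By Lemma 1(b), a sector with $N$ customers has optimal cost $O(N+ss_0)$. For fixed $s_0$, this cost has second moment $O(s^2)$. The event that our construction is infeasible thus contributes only $o(s)$ to its mean, and (11) also bounds the expected optimal cost of a sector.

The $G$ optimal sector costs are independent, so Chebyshev's inequality completes the proof. ∎

**Theorem 2.** *Let the customers be uniform in a disc centred at the depot. For every $\varepsilon'>0$ there is an $M_0$ such that, for every $M\ge M_0$ and every sequence of capacities,*
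$$\lim_{n\to\infty}\mathrm P\Big(\frac{c(\mathrm{SWEEP}_M)}{c(\mathrm{VRP})}\le1+\varepsilon'\Big)=1.$$

*Proof.* With high probability, $R$ is of order $n/Q$ and $c(\mathrm{TSP})$ is of order $\sqrt n$. Parts (a) and (d) of Lemma 1 therefore give the result when $Q/\sqrt n$ is outside a suitable compact interval of $(0,\infty)$.

Cover that interval by finitely many intervals $(w/(1+\varepsilon),w)$, and apply Proposition 2 to each. With high probability, all $G$ sectors contain $O(ss_0)$ customers, so each costs $O(ss_0)$.

A sweep group can be served by the solutions of the sectors that it meets. Each boundary between consecutive groups causes at most one extra use of a sector, and there are $O(s/M)$ boundaries. Returning to $n$ customers and the original lengths, we obtain, w.h.p.,
$$c(\mathrm{SWEEP}_M)\le\big(v(w)+O(\varepsilon)+O(s_0/M)\big)\sqrt n.$$
Compare this with (9), choosing first $\varepsilon$ and then $M_0$. ∎

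## 4. Multidepot vehicle routeing problem

### 4.1. Uniform customers

Sectors are the Voronoi cells of a regular polygon, so Proposition 1 applies to the assignment rule of [3].

**Theorem 3.** *Let the customers be uniform in the unit square, and let $y$ be an interior point. For every large enough $w$ there are $c_1>0$ and a finite set of depots, which can be taken arbitrarily close to $y$, such that*
$$c(\mathrm{ND})\ge(1+c_1)\,c(\mathrm{MDVRP})\qquad\text{w.h.p.}$$
*whenever $Q/\sqrt n\to w$.*

*Proof.* Take the $m$ sectors around $y$ given by Proposition 1. Put a depot on the bisector of each sector, at distance $\xi$ from $y$. The nearest-depot clusters are then exactly the sectors.

Moving the depot of a route by $\xi$ changes its length by at most $2\xi$. By Lemma 1(c),
$$c(\mathrm{ND})\ge c(\mathrm{SEC}_m)-O(\xi\sqrt n),\qquad c(\mathrm{MDVRP})\le c(\mathrm{VRP})+O(\xi\sqrt n),$$
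where the costs on the right refer to the single depot $y$. It remains to take $\xi$ small. ∎

### 4.2. The worst ratio over distributions

Call a probability density *regular* if it is bounded, has bounded support, and is continuous almost everywhere. We first give a lower bound on the optimal cost.

**Lemma 7.** *Fix the depots and a regular density $f$. For every $\varepsilon'>0$ and every sequence of capacities, w.h.p.,*
$$R+\beta\sqrt n\int\sqrt f\le(\rho+\varepsilon')\,c(\mathrm{MDVRP}).$$

*Proof.* It suffices to treat subsequences along which $Q/\sqrt n$ either tends to 0 or is bounded away from 0. In the first case $R$ dominates the left side, and Lemma 1(c) applies. In the second case, fix an optimal solution with $O(\sqrt n)$ routes. Its length is $O(\sqrt n)$.

Let $r(z)$ be the distance from $z$ to its nearest depot, and let $\varepsilon$ be small. By Vitali's covering theorem, there are finitely many disjoint closed rectangles $B_i$ with the following properties.

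- Each has diameter at most $\varepsilon$ and aspect ratio $\varepsilon^2$, and contains no depot.
- On $B_i$, the function $r$ is smooth and $|\nabla r-e_i|\le\varepsilon$, where $e_i$ is a unit vector parallel to the short side.
- The numbers $f_i=\inf_{B_i}f$ are positive, and $\sum_i|B_i|\sqrt{f_i}\ge\int\sqrt f-\varepsilon$.

Split each route at a customer that maximizes $r$, and orient both halves away from the depot. If that customer lies in $B_i$, extend both halves in direction $e_i$ to $\partial B_i$. The resulting curves have total length $\lambda\le c(\mathrm{MDVRP})+O(\varepsilon\sqrt n)$. The total increase of $r$ along them is at least $R$.

Let $\lambda_i$ be their length in $B_i$, and let $d_i$ be their displacement there in direction $e_i$. Since $r$ is 1-Lipschitz,
$$R\le\sum_i(d_i+\varepsilon\lambda_i)+\Big(\lambda-\sum_i\lambda_i\Big).\tag{12}$$

With high probability, the customers in $B_i$ include a Poisson sample of intensity $\nu_i=(1-\varepsilon)nf_i$. Put $\alpha_i=|B_i|\sqrt{\nu_i}$. Rescale by $\sqrt{\nu_i}$ and apply Lemma 4, with one label and $\delta=\varepsilon$. Together with (1), this gives
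$$\beta\alpha_i+d_i\le\rho\,\alpha_i\,\varphi(d_i^+/\alpha_i)\le\rho\big((1+25\varepsilon)\lambda_i+\varepsilon\alpha_i\big).$$
Summing over $i$ and using (12) and $\rho\ge1$, we obtain
$$R+\beta\sqrt n\int\sqrt f\le\rho\,c(\mathrm{MDVRP})+O(\varepsilon\sqrt n).$$
Since $\int\sqrt f>0$ and $\varepsilon$ is arbitrary, the result follows. ∎

The next example shows that clustering can lose the whole factor $\rho$.

**Example 1.** Fix $\sigma,\delta>0$, and let $C=C(\delta,\{\sigma\})$ be as in Lemma 3. Let $\eta$ be small. With probability $\eta$, a customer is uniform in the strip $S=[0,1]\times[0,\eta]$. Otherwise it is uniform in the square $H=[1,1+\eta^2]\times[-\eta^2,0]$. Take an even integer $k\sim\sigma\eta\sqrt n$, and put
$$Q=\lceil2n/k\rceil+\lceil3C\sqrt n\rceil.$$

By Lemma 3(b), w.h.p. the customers in $S$ can be served by $k$ paths from $(0,0)$ to $(1,0)$. Each path serves at most $(C+o(1))\sqrt n$ customers, and their total length is at most $(\varphi(\sigma)+\delta+O(\eta))\eta\sqrt n$.

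The customers in $H$ have a tour of length $O(\eta^2\sqrt n)$. Cut it into $k/2$ pieces with at most $\lceil2n/k\rceil$ customers each, and attach each piece to a pair of paths. This gives a feasible solution from the depot $(0,0)$, of cost at most
$$(\varphi(\sigma)+\delta+O(\eta))\,\eta\sqrt n.\tag{13}$$

Now add a second depot at $(2,0)$. The nearest-depot rule separates $S$ from $H$. Apply the tour bound to $S$ and the radial bound to $H$. With high probability, this gives
$$c(\mathrm{ND})\ge(\beta+\sigma-O(\eta))\,\eta\sqrt n.\tag{14}$$

With the single depot $(0,0)$, at most one sweep group meets both $S$ and $H$. If $M=o(\sqrt n)$, that group has $o(n)$ customers. Hence (14) also holds for $c(\mathrm{SWEEP}_M)$.

**Theorem 4.** *Let $\rho\in(4/3,2)$ be defined by (1), and let $\varepsilon>0$.*

(a) *For every regular density, every fixed finite set of depots, and every sequence of capacities, w.h.p.,*
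$$c(\mathrm{ND})\le c(\mathrm{MDITP})\le(\rho+\varepsilon)\,c(\mathrm{MDVRP}).$$
*With one depot, $c(\mathrm{SWEEP}_M)\le(\rho+\varepsilon)c(\mathrm{VRP})$ w.h.p. for all $M$ large enough in terms of $\varepsilon$, the density, and the depot.*

(b) *There are a regular density, two depots, and capacities $Q=\Theta(\sqrt n)$ for which, w.h.p.,*
$$c(\mathrm{ND})\ge(\rho-\varepsilon)\,c(\mathrm{MDVRP}).$$
*With one of these depots alone, $c(\mathrm{SWEEP}_M)\ge(\rho-\varepsilon)c(\mathrm{VRP})$ w.h.p. for every $M=o(\sqrt n)$.*

*Proof.* Apply Lemma 1(a) and the theorem of [1] in each Voronoi cell, as in [3, Lemmas 8 and 15]. This gives, w.h.p.,
$$c(\mathrm{MDITP})\le R+\Big(\beta\int\sqrt f+o(1)\Big)\sqrt n.$$
Part (a) now follows from Lemma 7, together with Lemma 1(d) for the sweep heuristic.

For (b), choose $\sigma>0$ so that the ratio in (1) is close to $\rho$. Then choose $\delta$, and then $\eta$, small in (13) and (14). ∎

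## 5. Summary

For uniform customers in a convex region with an interior depot, the sweep heuristic is an approximation scheme for all capacities, with high probability, exactly when the region is a disc centred at the depot. In every other such region, when $Q/\sqrt n$ tends to a large enough constant, bending routes near the depot saves a constant fraction of the cost.

With several depots, nearest-depot assignment can lose a constant factor even for uniform customers in the square. Over regular densities, its worst asymptotic ratio is $\sup_\sigma(\beta+\sigma)/\varphi(\sigma)$. The heuristic of Bompadre, Dror, and Orlin already achieves this ratio, so no better routeing within the clusters can improve that guarantee.
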